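\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ct}{\mathbf{Ct_3}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\start}{\mathrm{start}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\stp}{\mathrm{stop}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sI}{\mathsf I}
\newcommand{\sT}{\mathsf T}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sR}{\mathsf R}

\begin{document}

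\begin{center}
{\large\textbf{A Three-valued Logic with Triply Exponential Interpolants}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\noindent\textbf{Abstract:} Indrzejczak and Petrukhin gave cut-free bisequent calculi for three-valued logics and, for several of these logics, read interpolants of exponential length off proof-search trees. We show that no bound of this kind holds for all three-valued logics with interpolation. We construct a three-valued logic with finitely many connectives which has the interpolation property, but in which certain entailments of length $O(n)$ have only interpolants of length at least $2^{2^{2^n}}$ and depth at least $2^{2^n}$. These entailments have cut-free proofs with $O(n)$ bisequents, if weakening and the reuse of bisequents are allowed. Up to a constant factor in the top exponent, the bounds are the worst possible for a finite-valued logic with finitely many connectives. They cannot be reached with two values, or in a logic having both conjunction and disjunction.

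\medskip
\noindent\textbf{Keywords:} Three-valued Logic, Interpolation Theorem, Size of Interpolants, Bisequent Calculus, Lower Bounds
\end{quote}

\section{Introduction}\label{Intro}

This paper determines how long the shortest interpolants of a three-valued logic can be. The question is suggested by the work of Indrzejczak and Petrukhin \cite{IP} on the bisequent calculus (BSC). They show how to turn arbitrary three-valued truth tables into cut-free rules with the subformula property. Adapting a method of Wintein and Muskens \cite{WM}, they then prove interpolation for $\mathbf{I^1},\mathbf{I^2},\mathbf{P^1},\mathbf{P^2}$, and they indicate how to treat further logics, sometimes after adding a negation. Their interpolant is a disjunction of short formulae, one for each open leaf of a proof-search tree, so its length is at most exponential.

Could a refinement of this construction cover every three-valued logic which has interpolation? We show that any such construction would have to produce interpolants that are longer by two exponentials. We define a three-valued logic $\Ct$, with finitely many connectives and one designated value, and prove the following.
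\begin{enumerate}\itemsep=0pt
\item $\Ct$ has the interpolation property. The interpolant can even be chosen to depend only on the conclusion and the shared variables (Theorem \ref{Uniform}).
\item There are entailments $\varphi_n\models\psi_n$ of length $O(n)$ all of whose interpolants have length at least $2^{2^{2^n}}$ and depth at least $2^{2^n}$ (Theorem \ref{Lower}).
\item These entailments have cut-free BSC proofs with $O(n)$ bisequents, if weakening and the reuse of bisequents are allowed (Theorem \ref{Short}).
\end{enumerate}
The lower bound is unconditional. It is optimal in the number of values and, up to a constant factor in the top exponent, in its rate of growth (Theorem \ref{Upper}). The logic $\Ct$ is built for this purpose. Something unusual is needed, since conjunction and disjunction together already bring the bound down to a single exponential.

Interpolation has been proved for many particular three- and four-valued logics (see e.g.\ \cite{WM,Prenosil,Wernhard}), but less is known about the size of interpolants. For classical logic no superpolynomial lower bound is known, except under restrictions such as monotonicity, where the bounds are singly exponential \cite{KWW,CKW}. Ten Cate, Kuijer and Wolter \cite{CKW} show that in tabular modal logics with interpolation the number of subformulae needed is polynomially bounded in terms of the classical case. Their unconditional exponential bounds concern non-tabular logics. Triply exponential bounds are known in richer settings: for uniform interpolants of description logic terminologies \cite{LW}, and for hybrid logics with the universal modality, which lack interpolation \cite{JKW}. We know of no earlier superexponential lower bound for interpolants in a finite-valued logic.

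Several of our devices are borrowed. A binary counter with exponentially many digits is used in \cite{LW}. Superexponential lower bounds for formulae representing many-valued truth functions go back to Ugol'nikov \cite{Ugolnikov} and Andreev \cite{Andreev}, and forcing a subformula to be written twice is an idea from that line of work. Storing a computation in the coordinates of a power of a finite algebra, with an absorbing error value, is familiar from Kozik \cite{Kozik}. The new difficulty is to obtain a lower bound with three values while keeping interpolation for \emph{all} entailments, including those which combine the connectives in unintended ways.

Our solution is a conjunction which works only when an extra argument, its \emph{key}, has the value $0$. Once a key is available, variables can be eliminated as in classical logic. We arrange that a key always exists when it is needed, but that sometimes the only way to obtain one is to count up to $2^{2^n}-1$, doubling the formula at each step.

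Section \ref{Logics} defines the logic. Section \ref{Interpolation} proves that it has interpolation, and Section \ref{LowerBound} proves the lower bound. Section \ref{BSC} gives the short bisequent proofs. Section \ref{Comments} contains the upper bounds, and Section \ref{Conclusion} lists some open questions.

\section{Logics}\label{Logics}

By a \emph{finite-valued logic} we always mean the consequence relation of a finite matrix with finitely many connectives. Thus $\Gamma\models\psi$ iff every valuation $h$ which gives designated values to all members of $\Gamma$ gives a designated value to $\psi$. The set of variables of $\varphi$ is $\Var(\varphi)$. An \emph{interpolant} for $\varphi\models\psi$ is a formula $\chi$ such that $\varphi\models\chi$, $\chi\models\psi$ and $\Var(\chi)\subseteq\Var(\varphi)\cap\Var(\psi)$. A logic has the \emph{interpolation property} if every entailment $\varphi\models\psi$ has an interpolant.

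The \emph{length} $|\varphi|$ is the number of occurrences of variables and connectives in $\varphi$. The \emph{depth} $d(\varphi)$ is the height of its formation tree, with variables and constants of depth $0$. A formula has more than $d(\varphi)$ distinct subformulae, so lower bounds on depth also apply when repeated subformulae are shared.

The logic $\Ct$ has the values $0,u,1$, of which only $1$ is designated. We call $0$ and $1$ \emph{classical}. Most of its connectives behave in one of eight ways, called \emph{modes} and numbered $0,\ldots,7$. The mode is selected by a block of thirteen arguments, as follows. Consider the tree on $\{1,\ldots,7\}$ with the edges
\[
\{1,2\},\ \{2,3\},\ \{3,4\},\ \{4,5\},\ \{5,6\},\ \{3,7\}.
\]
It consists of three paths of different lengths starting at $3$, so its only automorphism is the identity. Let $\mathcal H$ consist of these six edges and the seven singletons $\{1\},\ldots,\{7\}$. The \emph{code} of a mode $m$ is the tuple indexed by $\mathcal H$ whose entry at $H$ is $1$ if $m\in H$ and $0$ otherwise. The eight codes are distinct, and the code of $0$ consists of zeros. A block of thirteen arguments indexed by $\mathcal H$ is called a \emph{guard}.

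The modes $0,\ldots,4$ are called \emph{tags}. They serve to distinguish five \emph{sorts}: input $\sI$, threshold $\sT$, point $\sP$, state $\sS$ and run $\sR$. Each sort has a value at each tag $m$, written $\sI(m)$, $\sT(m)$, and so on:
\begin{center}
\begin{tabular}{|c|ccccc|}
\hline
$m$ & 0 & 1 & 2 & 3 & 4\\\hline
$\sI$ & 0 & 0 & 1 & 1 & 1\\
$\sT$ & 0 & 1 & 0 & 1 & 1\\
$\sP$ & 0 & 1 & 1 & 0 & 1\\
$\sS$ & 0 & 1 & 1 & 1 & 0\\
$\sR$ & 1 & 1 & 1 & 1 & 1\\\hline
\end{tabular}
\end{center}
Sorts are only a way of describing truth tables. Any formula may occupy any argument place.

The \emph{guarded connectives} are listed below, with $b\in\{0,1\}$. Each takes a guard $\gamma$ followed by arguments of the indicated sorts.
\begin{center}\small
\begin{tabular}{|l|l|l|l|l|l|}
\hline
connective & arguments & result & mode 5 & mode 6 & mode 7\\\hline
$\thr(\gamma)$ & & $\sT$ & $0$ & $0$ & $1$\\
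$\thr_b(\gamma,x,t)$ & $\sI,\sT$ & $\sT$ & $t+x$ & $(1-t)(1-x)$ & $t$ if $x=b$, else $b$\\
$\pt(\gamma)$ & & $\sP$ & $0$ & $0$ & $1$\\
$\pt_b(\gamma,x,p)$ & $\sI,\sP$ & $\sP$ & $p+x$ & $0$ & $p$ if $x=b$, else $0$\\\hline
$\start(\gamma,t)$ & $\sT$ & $\sS$ & $0\ [t=1]$ & $t$ & $0$\\
$\inc(\gamma,s,s',t,p)$ & $\sS,\sS,\sT,\sP$ & $\sS$ & $0\ [t=p=1]$ & $s\ [s=s'=t]$ & $s-t+2p\ [s=s',\,p\le t]$\\
$\stp(\gamma,s)$ & $\sS$ & & $0$ & $0$ & $0\ [s=1]$\\\hline
$\init(\gamma,w)$ & see below & $\sR$ & $0$ & $1$ & $1$\\
$\step(\gamma,x,r)$ & $\sI,\sR$ & $\sR$ & $r+x$ & $1\ [r=1]$ & $1\ [r=1]$\\\hline
\end{tabular}
\end{center}
The value of a guarded connective is $u$ unless all its arguments are classical and the guard is the code of a mode $m$. In that case the value is determined as follows.
\begin{itemize}\itemsep=0pt
\item If $m$ is a tag, each argument after the guard must have the value of its sort at $m$; otherwise the result is $u$. If they all do, the result is the value of the result sort at $m$, and it is $0$ for $\stp$.
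\item If $m\in\{5,6,7\}$, the entry of the table is computed in the integers. The result is $u$ if the condition in square brackets fails or the integer lies outside $\{0,1\}$.
\end{itemize}
There is one exception. The argument $w$ of $\init$ has no sort and need not be classical. If $w=0$, the value of $\init(\gamma,w)$ is $u$. If $w\in\{u,1\}$, the value is determined by the guard alone, as above.

The remaining connectives are these.
\begin{itemize}\itemsep=0pt
\item $\conv(\gamma,\gamma',x)$ has the value $u$ unless $\gamma,\gamma'$ are the codes of modes $m,m'$, the value $x$ is classical, and $x=\sI(m')$ in case $m'$ is a tag. If these conditions hold, its value is $\sI(m)$ if $m$ is a tag, $0$ if $m=5$ and $m'\ne5$, and $x$ otherwise.
\item $\err(\gamma,\gamma')$ has the value $0$ if $\gamma,\gamma'$ are the codes of modes $m,m'$ with $(m,m')\ne(0,0)$, and $u$ otherwise.
\item For $\circ\in\{\wedge,\oplus,\leftrightarrow\}$, where $\oplus$ is exclusive disjunction, there is a ternary \emph{keyed connective} written $p\circ_k q$. It has the classical value of $p\circ q$ if $k=0$ and $p,q$ are classical, and $u$ otherwise.
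\item The constant $U$ has the value $u$.
\end{itemize}

As in weak Kleene logic, the value $u$ is infectious, with the single exception of the last place of $\init$. Call an occurrence of a subformula \emph{exposed} if it is neither the last argument of an $\init$ nor a part of such an argument. Every formula is exposed in itself. We shall often use the following fact: \emph{if $h(\theta)\ne u$, then all exposed subformulae of $\theta$ have classical values under $h$.}

\section{Interpolation}\label{Interpolation}

We first describe the intended use of the connectives. For $a\in\{0,1\}^n$ let $\num(a)=\sum_i a_i2^{i-1}$. Define Boolean functions $F_n$ by
\[
F_0=0,\qquad F_n(a_1,\ldots,a_n)=(1-F_{n-1}(a_1,\ldots,a_{n-1}))(1-a_n).
\]
Given a guard $\gamma$, formulae $\xi_1,\ldots,\xi_n$ with $n\ge0$, and $c\in\{0,1\}^n$, put
\begin{align*}
\tau_c(\xi_1,\ldots,\xi_n)&=\thr_{c_n}(\gamma,\xi_n,\ldots\thr_{c_1}(\gamma,\xi_1,\thr(\gamma))\ldots),\\
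\omega_c(\xi_1,\ldots,\xi_n)&=\pt_{c_n}(\gamma,\xi_n,\ldots\pt_{c_1}(\gamma,\xi_1,\pt(\gamma))\ldots).
\end{align*}

\begin{lemma}\label{Values}
Let $h(\gamma)$ be the code of $m$, and let $a=(h(\xi_1),\ldots,h(\xi_n))\in\{0,1\}^n$.
\begin{enumerate}\itemsep=0pt
\item If $m$ is a tag and all $a_i$ equal $\sI(m)$, then $h(\tau_c)=\sT(m)$ and $h(\omega_c)=\sP(m)$.
\item If $m=5$, then $h(\tau_c)$ and $h(\omega_c)$ both equal $\sum_i a_i$ if this sum is at most $1$, and $u$ otherwise.
\item If $m=6$, then $h(\tau_c)=F_n(a)$ and $h(\omega_c)=0$.
\item If $m=7$, then both values are classical, $h(\tau_c)=1$ iff $\num(a)\le\num(c)$, and $h(\omega_c)=1$ iff $a=c$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $n$, from the table. For $\tau_c$ in mode 7, note that if $a_n\ne c_n$, then $\num(a)\le\num(c)$ iff $c_n=1$. If $a_n=c_n$, the comparison is decided by the lower digits.
\end{proof}

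Call a valuation $h$ \emph{suitable} for $\gamma,\xi_1,\ldots,\xi_n$ if $h(\gamma)$ is the code of a mode $m$, all $h(\xi_i)$ are classical, all of them equal $\sI(m)$ in case $m$ is a tag, and exactly one of them is $1$ in case $m=5$.

\begin{lemma}\label{Counter}
For any $\gamma,\xi_1,\ldots,\xi_n$ with $n\ge0$, there is a formula $\kappa$ in their variables such that $h(\kappa)=0$ for every suitable $h$.
\end{lemma}
\begin{proof}
Let $N=2^n$. We number the binary digits of an integer $j<2^N$ from $0$ to $N-1$, starting with the least significant. Put $\sigma_0=\start(\gamma,\tau_{(0,\ldots,0)})$. For $j<2^N-1$, let $k$ be the position of the lowest zero digit of $j$, choose $c$ with $\num(c)=k$, and put
\[
\sigma_{j+1}=\inc(\gamma,\sigma_j,\sigma_j,\tau_c,\omega_c).
\]
Let $h$ be suitable, with $m$ and $a$ as in Lemma \ref{Values}. We claim that $h(\sigma_j)$ is $\sS(m)$ if $m$ is a tag, $0$ if $m=5$, $F_n(a)$ if $m=6$, and the digit of $j$ in position $\num(a)$ if $m=7$.

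The claim follows by induction on $j$ from Lemma \ref{Values}. Only the inductive step in mode 7 needs comment. The triple $(s,t,p)$ is $(1,1,0)$ if $\num(a)<k$, it is $(0,1,1)$ if $\num(a)=k$, and it is $(s,0,0)$ if $\num(a)>k$. The respective results are $0$, $1$ and $s$, which are the digits of $j+1$.

All digits of $2^N-1$ are $1$, so $\kappa=\stp(\gamma,\sigma_{2^N-1})$ is as required.
\end{proof}

The next lemma says that a key can be found for every formula in which $u$ is not fully infectious.

\begin{lemma}\label{Key}
If $\psi$ contains $\init$, there is a formula $\kappa$ with $\Var(\kappa)\subseteq\Var(\psi)$ such that $h(\psi)=1$ implies $h(\kappa)=0$.
\end{lemma}
\begin{proof}
A \emph{chain} is a formula of the form
\[
\step(\gamma_n,\xi_n,\ldots\step(\gamma_1,\xi_1,\init(\gamma_0,\theta))\ldots),\qquad n\ge0.
\]
An outermost occurrence of $\init$ in $\psi$ gives an exposed chain. Extend it outwards for as long as it is the last argument of a $\step$. We obtain an exposed chain $\rho$, which we write in the above form.

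\medskip
\textbf{Case 1.} $\rho=\psi$. Put $\xi_i'=\conv(\gamma_0,\gamma_i,\xi_i)$. By Lemma \ref{Counter}, it is enough to show that every $h$ with $h(\psi)=1$ is suitable for $\gamma_0,\xi_1',\ldots,\xi_n'$.

Each $h(\gamma_i)$ is the code of a mode $m_i$. For $i\ge1$, the value $h(\xi_i)$ is classical and equals $\sI(m_i)$ if $m_i$ is a tag. Hence all $h(\xi_i')$ are classical, and they equal $\sI(m_0)$ if $m_0$ is a tag.

Suppose that $m_0=5$, and let $r_i$ be the value of the chain after $i$ steps. Then $r_0=0$ and $r_n=1$. If $m_i=5$, then $r_i=r_{i-1}+h(\xi_i)$ and $h(\xi_i')=h(\xi_i)$. If $m_i\ne5$, then $r_i=r_{i-1}=1$ and $h(\xi_i')=0$. In both cases $r_i=r_{i-1}+h(\xi_i')$, so exactly one $h(\xi_i')$ is $1$.

\medskip
\textbf{Case 2.} $\rho$ is an argument of an exposed subformula $\delta$. By the choice of $\rho$, it is not the last argument of a $\step$ or of an $\init$. If $h(\psi)=1$, then $h(\delta)$ and $h(\rho)$ are classical.

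\textit{Case 2.1.} The main connective of $\delta$ is keyed, say $\delta=\alpha\circ_\beta\alpha'$. Take $\kappa=\beta$.

\textit{Case 2.2.} The main connective of $\delta$ is $\stp$ or $\err$. Take $\kappa=\delta$.

\textit{Case 2.3.} The main connective of $\delta$ is $\conv$ or a guarded connective other than $\stp$. We choose a guard $\gamma'$ of $\delta$. If $\rho$ is an entry of a guard, we take that guard. If $\rho$ is the last argument of $\conv$, we take the second guard. Otherwise we take the only guard, and then $\rho$ occupies a place of sort $\sI,\sT,\sP$ or $\sS$.

Let $h(\psi)=1$. Both $h(\gamma')$ and $h(\gamma_n)$ are codes. If $h(\gamma')$ is the code of $0$, then $h(\rho)=0$, because this code consists of zeros and $\sI(0)=\sT(0)=\sP(0)=\sS(0)=0$. If $h(\gamma_n)$ is the code of $0$, then $h(\rho)=\sR(0)=1$. So they are not both the code of $0$, and we may take $\kappa=\err(\gamma_n,\gamma')$.
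\end{proof}

\begin{theorem}[Interpolation]\label{Uniform}
For every formula $\psi$ of $\Ct$ and every set $V$ of variables there is a formula $\chi$ such that $\Var(\chi)\subseteq V\cap\Var(\psi)$, $\chi\models\psi$, and $\Gamma\models\chi$ whenever $\Gamma\models\psi$ and $\Var(\Gamma)\cap\Var(\psi)\subseteq V$. In particular, $\Ct$ has the interpolation property.
\end{theorem}
\begin{proof}
Let $z_1,\ldots,z_k$ be the variables of $\psi$ outside $V$. It suffices to find $\chi$ in the other variables of $\psi$ such that
\begin{equation}\label{forall}
h(\chi)=1\quad\text{iff}\quad h'(\psi)=1\text{ for every $h'$ which differs from $h$ at most on }z_1,\ldots,z_k.
\end{equation}
If $k=0$, take $\chi=\psi$. If $k\ge1$ and $\psi$ does not contain $\init$, then $h'(z_1)=u$ implies $h'(\psi)=u$, so we can take $\chi=U$.

Otherwise write $\psi=\psi(z_1,\ldots,z_k)$, and let $\kappa$ be given by Lemma \ref{Key} for $\psi(U,\ldots,U)$. Put
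\[
\hat0=\kappa,\qquad \hat u=U,\qquad \hat1=(\kappa\leftrightarrow_\kappa\kappa).
\]
If $h(\kappa)=0$, then $h(\hat c)=c$ for each value $c$. Let $\chi$ be the result of joining by $\wedge_\kappa$ the $3^k$ formulae $\psi(\hat c_1,\ldots,\hat c_k)$, for $c\in\{0,u,1\}^k$. Then $h(\chi)=1$ iff $h(\kappa)=0$ and the right side of \eqref{forall} holds. But that right side implies $h(\psi(U,\ldots,U))=1$, and hence $h(\kappa)=0$. This proves \eqref{forall}.
\end{proof}

\section{A Lower Bound for Interpolants}\label{LowerBound}

Fix $n\ge1$. Let $g=(g_H)_{H\in\mathcal H}$ be a guard of distinct variables, and write $g_1$ for $g_{\{1\}}$. Let $x_1,\ldots,x_n,e,y,z$ be further variables. Define
\[
\rho_0(\theta)=\init(g,\theta),\qquad \rho_i(\theta)=\step(g,x_i,\rho_{i-1}(\theta)),
\]
\[
\varphi_n=(e\oplus_y g_1)\wedge_y\rho_n(U),\qquad \psi_n=\rho_n(e\oplus_z g_1).
\]
Then $|\varphi_n|=15n+21$ and $|\psi_n|=15n+18$. Only $y$ and $z$ are not shared.

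We have $\varphi_n\models\psi_n$. Indeed, if $h(\varphi_n)=1$, then $h(e)\ne h(g_1)$. So $h(e\oplus_z g_1)\ne0$, and $h(\psi_n)=h(\rho_n(U))=1$.

For the rest of this section, apart from $\varphi_n$ and $\psi_n$, we consider only formulae in the shared variables. Let $X$ be the set of the following valuations $h_{m,a}$. The valuation $h_{m,a}$ gives $g$ the code of $m$, gives $(x_1,\ldots,x_n)$ the value $a$, and gives $e$ the value $1-h_{m,a}(g_1)$. Here:
\begin{itemize}\itemsep=0pt
\item if $m$ is a tag, then $a=(\sI(m),\ldots,\sI(m))$;
\item if $m=5$, then $a$ is any of the $n$ unit vectors;
\item if $m\in\{6,7\}$, then $a$ is any member of $\{0,1\}^n$.
\end{itemize}
A formula is \emph{defined} if its value is classical under all valuations in $X$. It is a \emph{key} if its value is $0$ under all of them. We shall show that keys are long, and that every interpolant contains a key up to a renaming of $e$.

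The \emph{sorted formulae} are generated as follows. Each $x_i$ has sort $\sI$. If $\theta$ has sort $\sI$, so has $\conv(g,g,\theta)$. A guarded connective other than $\stp$, applied to the guard $g$ and to formulae of the prescribed sorts, gives a formula of its result sort. The last argument of $\init$ is arbitrary.

For each mode $m$ fix one valuation $h_m=h_{m,a}$ in $X$. The \emph{trace} of a formula is $\tr(\theta)=\{m:h_m(\theta)=1\}$. A defined sorted formula takes the values of its sort under $h_0,\ldots,h_4$, so its trace has at least three elements. Also $\tr(g_H)=H$ and $\tr(e)=\{0,2,3,\ldots,7\}$. Consequently, among the variables and the defined sorted formulae:
\begin{itemize}\itemsep=0pt
\item[(T1)] all traces are nonempty, and only the variables $g_H$ have traces with at most two elements;
\item[(T2)] a formula which takes the values of a given sort under $h_0,\ldots,h_4$ has that sort.
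\end{itemize}

\begin{lemma}\label{Rigid}
Let $\gamma$ be a guard whose entries are variables or defined sorted formulae. If $h(\gamma)$ is a code for every $h\in X$, then $\gamma=g$.
\end{lemma}
\begin{proof}
In a code, at most one entry indexed by a singleton is $1$. So the traces of $\gamma_{\{1\}},\ldots,\gamma_{\{7\}}$ are seven disjoint nonempty subsets of an eight-element set, and each has at most two elements. By (T1) they belong to $\mathcal H$, so they are subsets of $\{1,\ldots,7\}$, and hence singletons. Thus $\gamma_{\{i\}}=g_{\{f(i)\}}$ for a permutation $f$ of $\{1,\ldots,7\}$.

In a code, the entry at an edge $\{i,j\}$ is the maximum of the entries at $\{i\}$ and $\{j\}$. Hence $\tr(\gamma_{\{i,j\}})=\{f(i),f(j)\}$. By (T1) this set is an edge, and $\gamma_{\{i,j\}}=g_{\{f(i),f(j)\}}$. So $f$ is an automorphism of the tree, and therefore the identity.
\end{proof}

\begin{lemma}\label{Sorted}
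Let $\theta$ be defined, and suppose that no proper exposed subformula of $\theta$ is a key. Then $\theta$ is a variable, or a sorted formula, or a key of the form $\stp(g,\sigma)$ with $\sigma$ of sort $\sS$.
\end{lemma}
\begin{proof}
By induction on $\theta$. Suppose that $\theta$ is not a variable. Its exposed arguments are defined and are not keys. By the induction hypothesis they are variables or sorted formulae.

The formula $\theta$ is not $U$, since it is defined. Its main connective is not keyed, since the subscript would be a key. So the main connective has one or two guards, and by Lemma \ref{Rigid} they equal $g$. This excludes $\err$, because $h_0(\err(g,g))=u$.

What remains is $\conv$ or a guarded connective. Since $\theta$ is classical under $h_0,\ldots,h_4$, each exposed argument outside the guards takes there the values of the sort prescribed for its place. (For $\conv$ this sort is $\sI$.) By (T2) the argument has that sort. Hence $\theta$ is sorted or has the form $\stp(g,\sigma)$. In the latter case it is a key, since it is defined.
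\end{proof}

\begin{lemma}\label{Long}
Every key has depth at least $2^{2^n}$ and length at least $2^{2^{2^n}}$.
\end{lemma}
\begin{proof}
Given a key, take a shortest exposed subformula of it which is a key. By (T1) it is neither a variable nor sorted. By Lemma \ref{Sorted} it is $\stp(g,\sigma^*)$, with $\sigma^*$ of sort $\sS$. The formula $\sigma^*$ does not contain $\init$, so all its subformulae are defined.

\medskip
\textit{Mode 5 forces complete lists.} A defined formula $\conv(g,g,\theta)$ agrees with $\theta$ on $X$. So each subformula of sort $\sI$ agrees on $X$ with some $x_i$. Therefore each subformula of sort $\sT$ agrees on $X$ with some $\tau_c(x_{i_1},\ldots,x_{i_l})$, and each subformula of sort $\sP$ with some $\omega_c(x_{i_1},\ldots,x_{i_l})$, formed with the guard $g$.

If such a subformula is an argument of $\start$ or $\inc$, it has the value $1$ under $h_{5,a}$ for every unit vector $a$. By Lemma \ref{Values}, each of $1,\ldots,n$ then occurs exactly once among $i_1,\ldots,i_l$. So the list is $x_{\pi(1)},\ldots,x_{\pi(n)}$ for a permutation $\pi$. Write $a^\pi=(a_{\pi(1)},\ldots,a_{\pi(n)})$.

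\medskip
\textit{Mode 6 forces a fixed order.} The function $a\mapsto F_n(a^\pi)$ determines $\pi$. This is trivial for $n=1$. For $n\ge2$, the last argument of $F_n$ is the only one whose value $1$ forces the result $0$, because $F_n(a_1,\ldots,a_{n-2},1,0)=1$ for all $a_1,\ldots,a_{n-2}$. This identifies $\pi(n)$. Setting that argument to $0$ leaves $1-F_{n-1}$, and the claim follows by induction.

In mode 6, $\start$ copies its threshold argument. The connective $\inc$ requires its two state arguments and its threshold argument to agree, and copies their common value. Hence there is a single permutation $\pi$ such that every subformula of $\sigma^*$ of sort $\sS$, and every threshold argument of such a subformula, has the value $F_n(a^\pi)$ under each $h_{6,a}$. In particular, all these threshold arguments list the variables in the order $\pi$.

\medskip
\textit{Mode 7 forces counting.} For a subformula $\sigma$ of $\sigma^*$ of sort $\sS$, put
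\[
v(\sigma)=\sum_{a\in\{0,1\}^n}h_{7,a}(\sigma)\,2^{\num(a^\pi)}.
\]
We prove by induction that
\begin{equation}\label{growth}
d(\sigma)\ge v(\sigma)+1\qquad\text{and}\qquad|\sigma|\ge2^{v(\sigma)+1}.
\end{equation}
If the main connective is $\start$, then $v(\sigma)=0$ and \eqref{growth} holds. Let $\sigma=\inc(g,\sigma_1,\sigma_2,\tau,\omega)$. The condition $s=s'$ gives $v(\sigma_1)=v(\sigma_2)$. By Lemma \ref{Values}, there is $k<2^n$ such that $h_{7,a}(\tau)=1$ iff $\num(a^\pi)\le k$. Whichever order of variables $\omega$ uses, there is exactly one $a$ with $h_{7,a}(\omega)=1$. Let $j=\num(a^\pi)$ for this $a$. The condition $p\le t$ gives $j\le k$. Summing the values $s-t+2p$ with their weights, we get
\[
v(\sigma)=v(\sigma_1)-(2^{k+1}-1)+2^{j+1}\le v(\sigma_1)+1.
\]
Since $d(\sigma)>d(\sigma_1)$ and $|\sigma|>|\sigma_1|+|\sigma_2|$, the induction hypothesis yields \eqref{growth}.

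Finally, $\stp(g,\sigma^*)$ is defined, so $h_{7,a}(\sigma^*)=1$ for all $a$. Thus $v(\sigma^*)=2^{2^n}-1$, and \eqref{growth} gives the result.
\end{proof}

\begin{theorem}[Lower bound]\label{Lower}
For every $n\ge1$, every interpolant for $\varphi_n\models\psi_n$ in $\Ct$ has depth at least $2^{2^n}$ and length at least $2^{2^{2^n}}$.
\end{theorem}
\begin{proof}
Let $\chi$ be an interpolant. For $h\in X$, let $h'$ agree with $h$ except that $h'(e)=h(g_1)$.

The table gives $h(\rho_n(U))=1$ for all $h\in X$. If we extend $h$ by giving $y$ the value $0$, then $\varphi_n$ has the value $1$. Hence $h(\chi)=1$. If we extend $h'$ by giving $z$ the value $0$, then $e\oplus_z g_1$ has the value $0$ and $\psi_n$ has the value $u$. Hence $h'(\chi)\ne1$.

If some exposed subformula of $\chi$ is a key, we are done by Lemma \ref{Long}. Otherwise, by Lemma \ref{Sorted}, $\chi$ is a variable or a sorted formula. Since $h_0(\chi)=h_1(\chi)=1$, it must have sort $\sR$. Thus
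\[
\chi=\step(g,\xi_l,\ldots\step(g,\xi_1,\init(g,\theta))\ldots)
\]
for some $l\ge0$, where the $\xi_i$ have sort $\sI$. The variable $e$ can occur only in $\theta$.

Let $h\in X$. We have $h(\theta)\ne0$, because $h(\chi)=1$. If also $h'(\theta)\ne0$, then $\init(g,\theta)$ has the same value under $h$ and $h'$. So does $\chi$, which is impossible. Hence $h'(\theta)=0$.

Let $\theta'$ be the result of replacing $e$ by $g_1$ in $\theta$. Then $h(\theta')=h'(\theta)=0$ for every $h\in X$. So $\theta'$ is a key, with the same length and depth as $\theta$, and Lemma \ref{Long} applies.
\end{proof}

The same phenomenon occurs with two designated values.

\begin{corollary}
There is a three-valued logic with two designated values which has the interpolation property, and in which $\psi_n\models\varphi_n$ has only interpolants of depth at least $2^{2^n}$ and length at least $2^{2^{2^n}}$.
\end{corollary}
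\begin{proof}
Keep the truth tables and designate $0$ and $u$ instead of $1$. This reverses the consequence relation between single formulae and leaves the interpolants unchanged.
\end{proof}

\section{Bisequent Calculus for $\Ct$}\label{BSC}

We recall the framework of \cite{IP} in a notation suited to connectives with many arguments. In a bisequent $\Gamma\Rightarrow\Delta\mid\Pi\Rightarrow\Sigma$, give the formulae in $\Gamma,\Delta,\Pi,\Sigma$ the \emph{signs} $\{1\}$, $\{0,u\}$, $\{u,1\}$, $\{0\}$ respectively. A valuation falsifies the bisequent iff the value of each formula occurrence belongs to its sign. A bisequent is axiomatic if some formula has two disjoint signs. Note that every family of signs with empty intersection contains two disjoint signs.

There is one rule for each connective $c$ and each sign $A$. Each premiss replaces the principal formula by signed occurrences of its arguments. The requirement on the rule is that $c$ maps a tuple of values into $A$ iff the tuple satisfies the signs of some premiss. One premiss for each such tuple will always do, with $u$ expressed by the pair of signs $\{0,u\}$, $\{u,1\}$. A rule without premisses is an axiom schema.

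Fix any such choice of rules for $\Ct$. The rules preserve falsifying valuations in both directions, and proof search terminates. So, as in \cite{IP}, a bisequent is provable without cut iff no valuation falsifies it, and weakening is admissible.

\begin{theorem}[Short proofs]\label{Short}
There is a sequence of $O(n)$ bisequents ending with $\varphi_n\Rightarrow\psi_n\mid\ \Rightarrow$ in which each bisequent is axiomatic or follows from earlier ones by a logical rule or by weakening.
\end{theorem}
\begin{proof}
Put $\delta=e\oplus_y g_1$, $\alpha_i=\rho_i(U)$ and $\beta_i=\rho_i(e\oplus_z g_1)$. For disjoint signs $A,A'$, let $B_i(A,A')$ be the bisequent consisting of $\delta$ with the sign $\{1\}$, $\alpha_i$ with the sign $A$, and $\beta_i$ with the sign $A'$.

If $h(\delta)=1$, then $h(\alpha_0)=h(\beta_0)$. So the bisequents $B_0(A,A')$ are provable, and they do not depend on $n$.

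For $i\ge1$, start with $B_i(A,A')$ and apply the rules for $\step$ backwards, first to $\alpha_i$ and then to $\beta_i$. This produces a bounded number of leaves. Consider a leaf which is not axiomatic. Each of the variables $g_H$ and $x_i$ has a value belonging to all its signs in this leaf. Suppose that some value belonged to all the signs of both $\alpha_{i-1}$ and $\beta_{i-1}$. Then $\step$ would map the resulting tuple into $A\cap A'=\varnothing$. Hence two of the signs of $\alpha_{i-1}$ and $\beta_{i-1}$ are disjoint. As the leaf is not axiomatic, one is a sign of $\alpha_{i-1}$ and the other of $\beta_{i-1}$. So the leaf follows by weakening from one of the bisequents $B_{i-1}$.

Thus all the $B_i$ follow from the $B_{i-1}$ in a bounded number of steps. Finally, apply the rule for the keyed conjunction backwards to $\varphi_n\Rightarrow\psi_n\mid\ \Rightarrow$. Every premiss which is not axiomatic gives $\delta$ and $\alpha_n$ the sign $\{1\}$, so it follows by weakening from $B_n(\{1\},\{0,u\})$.
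\end{proof}

In classical logic, a cut-free proof written as a sequence yields an interpolant with polynomially many distinct subformulae \cite{Krajicek}. By Theorems \ref{Lower} and \ref{Short}, this fails for BSC by two exponentials, whichever rules are chosen for $\Ct$.

\section{Comments on the Optimality of the Bound}\label{Comments}

The following theorem gives upper bounds for interpolants whenever they exist. Part (a) is a standard estimate (see \cite[Lemma 2.1]{AMO}), and part (c) uses the familiar two-point argument of Baker and Pixley \cite{BP}. Say that a logic \emph{has conjunction and disjunction} if there are formulae $p\wedge q$ and $p\vee q$ in two variables which are designated exactly when both, respectively at least one, of $p,q$ are designated.

\begin{theorem}[Upper bounds]\label{Upper}
Fix a finite-valued logic with $r$ values. Suppose that an entailment with $n\ge1$ shared variables has an interpolant. Then it has one:
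\begin{enumerate}\itemsep=0pt
\item[(a)] of depth less than $r^{r^n}$, and hence of length $2^{2^{2^{O(n)}}}$;
\item[(b)] of depth at most $(r^n+1)^2$, and hence of length $2^{2^{O(n)}}$, if all connectives take their values in one fixed two-element set;
\item[(c)] of length $2^{O(n)}$, if the logic has conjunction and disjunction.
\end{enumerate}
\end{theorem}
\begin{proof}
If the connectives have at most $k$ arguments, then $|\chi|\le(k+1)^{d(\chi)}$. Let $\chi$ be a shortest interpolant, and let $M=r^n$ be the number of valuations of the shared variables.

(a) No two subformulae on a branch of $\chi$ have the same truth function, since otherwise the larger could be replaced by the smaller. There are at most $r^M$ truth functions.

(b) Identify the two-element set with $\mathbb Z_2$. Suppose that $d(\chi)>(M+1)^2$. Then there are subformulae $\chi=\theta_0,\theta_1,\ldots,\theta_l$ with $l=(M+1)^2$, none of them a variable, such that $\theta_i$ is an argument of $\theta_{i-1}$. Fix a valuation $h$, and keep the values of the other arguments fixed. Then the value of $\theta_{i-1}$ is a function $f_i^h:\mathbb Z_2\to\mathbb Z_2$ of the value of $\theta_i$. This function is a translation or a constant.

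Let $W_i$ be the set of those $h$ for which $f_1^h,\ldots,f_i^h$ are all translations. The sets $W_i$ decrease, and they do so strictly at most $M$ times. So $W_i=W_{i+M+1}$ for some $i$. On $W_i$, each of the steps $i+1,\ldots,i+M+1$ adds a vector of $\mathbb Z_2^{W_i}$. This space has dimension at most $M$, so some nonempty subfamily of these vectors sums to zero.

Delete the corresponding steps, where deleting step $j$ means replacing $\theta_{j-1}$ by its argument $\theta_j$. For $h\in W_i$, the value of $\chi$ is unchanged because translations commute. For $h\notin W_i$, it is unchanged because it does not depend on which element of $\mathbb Z_2$ is the value of $\theta_i$. We obtain a shorter interpolant, a contradiction.

(c) If $\chi$ is designated under all valuations or under none, identify all its variables and apply the argument of (a). Otherwise, let $h$ range over the valuations under which $\chi$ is designated, and $h'$ over the others. Given $h$ and $h'$, identify those variables $p$ of $\chi$ which have the same pair $(h(p),h'(p))$. The result has at most $r^2$ variables. By the argument of (a), it has the same truth function as a formula $\chi_{h,h'}$ of bounded depth. This formula is designated under $h$ and not under $h'$. Hence $\bigvee_h\bigwedge_{h'}\chi_{h,h'}$ is designated exactly when $\chi$ is. With balanced bracketing its depth is $O(n)$.
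\end{proof}

By (a), the bounds of Theorem \ref{Lower} cannot be improved in any finite-valued logic, except by a constant factor in the top exponent. Part (b) covers all two-valued logics, so three is the least number of values for which these bounds can hold. Part (c) covers $\mathbf{K_3}$, $\mathbf{LP}$, $\mathbf{G_3}$ and the four logics $\mathbf{I^1},\mathbf{I^2},\mathbf{P^1},\mathbf{P^2}$ treated in \cite{IP}.

The one place in which $u$ is not infectious is essential. If an undesignated value $u$ is infectious everywhere and is named by $U$, then for every entailment $\varphi\models\psi$ either $\psi$ or $U$ is an interpolant.

Our example also bears on the device, used in \cite{IP}, of adding negations to the language of interpolants. Add to $\Ct$ any negation which sends $1$ to $0$, such as Kleene's, Heyting's or Bochvar's. Substituting $\neg\rho_n(U)$ for $y$ in $\varphi_n$ then gives an interpolant of length $O(n)$. It follows from $\varphi_n$, because $h(\varphi_n)=1$ implies $h(y)=0=h(\neg\rho_n(U))$. It entails $\psi_n$, because $y$ does not occur in $\psi_n$. So a single added negation can shorten interpolants from triply exponential to linear length, even in a logic which already has interpolation.

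\section{Conclusion}\label{Conclusion}

Every three-valued logic has a cut-free bisequent calculus, but this calculus does not control the size of interpolants, even when interpolants always exist. The worst case among three-valued logics with interpolation is triply exponential length and doubly exponential depth, and this is also the worst case among all finite-valued logics. A method which covers all of them must therefore do more than combine exponentially many short formulae taken from the leaves of proof-search trees.

Three questions remain. The connectives of $\Ct$ have up to $27$ arguments, and we do not know whether a three-valued example exists with only unary and binary connectives. We do not know whether a three-valued logic with interpolation and conjunction, but without disjunction, can need superexponential interpolants. Finally, we do not know whether the doubly exponential bound of Theorem \ref{Upper}(b) is attained by a three-valued logic with interpolation.

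\end{document}
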